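\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}[2]{D(#1\|#2)}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\CADD}{\mathrm{CADD}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\eps}{\epsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A First-Order Equivalence Between Quickest Change Detection and Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest detection of a change from a known density $p_0$ to an unknown density $p$ is studied for independent observations and false alarm rate $\alpha$. A density estimator is said to gain, at each sample size, the divergence $\KL{p}{p_0}$ minus its own Kullback-Leibler loss. It is shown that every estimator yields a test whose delay is, to first order, at most the time at which the accumulated gain reaches $|\log\alpha|$. Conversely, every test yields an estimator that reaches this level as quickly as the test detects, for all $p$ at once. The bounds are non-asymptotic and have absolute constants. They require that the logarithm of the delay and the largest log-likelihood ratio of a single observation be small relative to $|\log\alpha|$, but the estimator need not converge. Under the same conditions, the minimax delay over an arbitrary class of post-change densities is determined by one relative entropy. For fixed classes with uniformly integrable log-likelihood ratios and divergence bounded away from zero, uniformly consistent estimation is shown to be necessary and sufficient for uniform first-order optimality. For small changes in a Sobolev ball, the exact first-order delay is found on both sides of a phase transition. The constructions are not claimed to be computationally efficient.
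\end{abstract}

\section{Introduction}

In quickest change detection (QCD), a stream of observations is monitored, and an alarm must be raised soon after its distribution changes but only rarely before (see \cite{overview} for a survey). When the densities $p_0$ and $p$ before and after the change are known, the least delay at false alarm rate $\alpha$ is asymptotically $|\log\alpha|/\KL{p}{p_0}$ \cite{lorden}. Usually $p$ is not known. A detector then has to learn something about $p$ from the same few observations with which it detects the change.

Much work has gone into conditions under which this learning is free to first order. For parametric families it is free with generalized likelihood ratios and mixtures \cite{lorden,lai}, and with estimates computed from past data \cite{lordenpollak,cao}. Robust tests avoid learning by guarding against a least favorable distribution, when there is one \cite{unnikrishnan,molloy}. In the non-parametric setting, Liang and Veeravalli \cite{loo} proposed to insert leave-one-out (LOO) density estimates into the CuSum statistic. They assume polynomial bounds on the Kullback-Leibler (KL) loss of the estimator and on a variance. In \cite{lv} they add a moment condition to control false alarms, and they also analyze a test that uses only past data. Halme, Poor and Koivunen \cite{halme} improve the remainder term, again assuming a polynomially decaying loss. Ramdas \cite{ramdas} treats general composite models and identifies the sharp coefficient of $|\log\alpha|$ for each fixed post-change law, without uniformity over these laws.

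In these results on learning, $p$ is fixed and $\alpha\to0$, so that there is eventually time to learn $p$ accurately. Two questions remain. First, is density estimation the right approach, or can a kernel, nearest-neighbor or neural detector be quicker by avoiding it? Second, what is the best delay when the change is so small, or the dimension so large, that no estimator is accurate before the alarm is due? We answer both questions to first order.

Our contributions are listed below. The first three hold when the logarithm of the delay and the largest single log-likelihood ratio are small relative to $|\log\alpha|$, in the sense of \eqref{eq:L}.
\begin{enumerate}
\item From any density estimator, with KL loss $\ell_t(p)$ at sample size $t$, we construct a test that meets the false alarm constraint. To first order, its delay is at most
\[
T(p)=\inf\Big\{n:\ \sum_{t<n}\big(\KL{p}{p_0}-\ell_t(p)\big)\ge|\log\alpha|\Big\}.
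\]
\item From any test that meets the constraint, we construct one estimator for which $T(p)$ is, to first order, at most the delay of the test, for all $p$ simultaneously (Theorem~\ref{thm:main}).
\item We deduce a formula for the minimax delay over any class of post-change densities. The class and the sample space may depend on $\alpha$ (Theorem~\ref{thm:minimax}). A version holds for an uncertain pre-change density, under a minorization condition and a false alarm constraint at every horizon (Theorem~\ref{thm:composite}).
\item For a fixed class with uniformly integrable log-likelihood ratios and divergence bounded away from zero, we show that Lorden's bound is attainable uniformly if and only if the KL loss can be made to vanish uniformly (Corollary~\ref{cor:iff}).
\item For Sobolev densities of smoothness $s>1/2$ on $[0,1]$ at divergence at least $I_*$ from the uniform density, where $I_*\to0$ and $\log(1/I_*)=o(|\log\alpha|)$, we find the minimax delay with its constant. Lorden's bound is attained exactly when $I_*|\log\alpha|^{2s}\to\infty$ (Theorem~\ref{thm:sobolev}).
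\end{enumerate}

The difficulty is that a KL loss controls only the mean of a log-likelihood ratio, while a delay depends on its distribution, and for a general estimator there is no law of large numbers. Our main tool, Lemma~\ref{lem:key}, shows that averaging a statistic over random ways of leaving out a few observations closes this gap. It is related to the blowing-up lemma, whose coupling proof by Marton \cite{marton} is our model, to reverse hypercontractivity \cite{lvv}, and to the blurring of Lami \cite{lami}, which also adds and discards samples. The idea of nearly covering a member of a given family by a larger random sample is familiar in combinatorics \cite{fknp}. The bounds of \cite{marton,lvv} lose at least order $\sqrt n$ in the exponent, which is too much when the delay $n$ exceeds $|\log\alpha|^2$. For bounded likelihood ratios our loss depends on $n$ only through $\log n$, and the averaging does not depend on $p$.

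Section~\ref{sec:est} defines the gain of an estimator. Section~\ref{sec:qcd} proves the equivalence. Section~\ref{sec:minimax} derives the minimax delay, and Section~\ref{sec:sobolev} evaluates it for Sobolev densities. Section~\ref{sec:concl} concludes.

\section{Density Estimators and Their Gain}
\label{sec:est}

Observations take values in a standard Borel space $\mathcal X$. Densities and integrals on $\mathcal X$ refer to a fixed $\sigma$-finite measure, and null sets are ignored. We write $p^n$ for the product density, $\E_p$ for expectation when $X_1,X_2,\dots$ are i.i.d.\ with density $p$, and $\E_0$ for $\E_{p_0}$. Every post-change density $p$ is assumed to satisfy
\[
I(p):=\KL{p}{p_0}=\E_p Z<\infty,\qquad Z:=\log(p/p_0).
\]
Throughout, $\alpha\in(0,1)$ and $b:=|\log\alpha|$. The letters $c$ and $C$ denote small and large positive absolute constants, whose values may change from line to line.

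An \emph{e-statistic of length $n$} is a measurable $f\ge0$ on $\mathcal X^n$ with $\E_0f\le1$ (an e-variable, in the language of \cite{ghk}). Since $\log f\le\sum_iZ(X_i)+fp_0^n/p^n-1$, the positive part of $\log f$ is integrable under $p^n$, and
\begin{equation}\label{eq:gibbs}
\E_p\log f\le nI(p).
\end{equation}

An \emph{estimator} is a sequence of jointly measurable conditional densities $\widehat p_t(\cdot\,|\,x_1,\dots,x_t)$, $t\ge0$. Its KL loss is $\ell_t(p):=\E_p\KL{p}{\widehat p_t}\in[0,\infty]$. Its \emph{accumulated gain}, and the time at which this reaches $b$, are
\begin{equation}\label{eq:gain}
G_n(p):=\sum_{t=0}^{n-1}\big(I(p)-\ell_t(p)\big),\qquad T(p):=\inf\{n\ge1:G_n(p)\ge b\}.
\end{equation}
The product
\begin{equation}\label{eq:fn}
f_n(x_1,\dots,x_n):=\prod_{t=0}^{n-1}\frac{\widehat p_t(x_{t+1}\,|\,x_1,\dots,x_t)}{p_0(x_{t+1})}
\end{equation}
is an e-statistic, and $\E_p\log f_n=G_n(p)$. The summand $I(p)-\ell_t(p)$ is the post-change mean of the LOO log-likelihood ratio of \cite{loo} on a window of length $t+1$. Thus $G_n$ is the area under the curve of these means.

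Our error terms involve one quantity, which does not depend on the estimator. For real $n\ge1$ let
\begin{equation}\label{eq:L}
L(p,n):=1+\log n+\inf_{z\ge0}\big\{z+n\,\E_p(Z-z)^+\big\},\qquad \Delta(p,n):=\sqrt{\frac{L(p,n)}{b}}.
\end{equation}
The infimum is the usual upper bound on $\E_p\max_{i\le n}Z(X_i)^+$.

\begin{lemma}\label{lem:L}
\begin{enumerate}
\item[(i)] $L(p,n)$ is nondecreasing in $n$, and $L(p,\lambda n)\le\lambda L(p,n)$ for $\lambda\ge1$.
\item[(ii)] If $\E_p\log f\ge b$ for an e-statistic of length $n$, then $n\ge\Delta(p,m)^{-2}$ for every $m\ge1$.
\item[(iii)] If $\int p^2/p_0\le M$, then $L(p,n)\le2+\log(Mn^2)$.
\item[(iv)] If a class $\cP$ satisfies
\begin{equation}\label{eq:ui}
\lim_{z\to\infty}\ \sup_{p\in\cP}\E_p(Z-z)^+=0,
\end{equation}
then $\sup_{p\in\cP}L(p,n)=o(n)$. In particular, $L(p,n)=o(n)$ for each fixed $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
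Part (i) follows from $\log\lambda\le\lambda-1$. For (ii), note that $L(p,m)\ge\E_pZ^+\ge I(p)$ and use \eqref{eq:gibbs}. For (iii), use $(Z-z)^+\le e^{Z-z}$ with $z=\log(Mn)$. For (iv), take $z=\sqrt n$.
\end{proof}

\section{QCD with an Arbitrary Density Estimator}
\label{sec:qcd}

Under $\PP^p_\nu$ the observations are independent, with density $p_0$ before time $\nu$ and density $p$ from time $\nu$ on. Under $\PP_\infty$ there is no change. A test is a stopping time $\tau\ge1$, possibly randomized, and $\mathcal F_t$ is the information available at time $t$.

\subsection{Classical Results}

The admissible tests are $\cC_\alpha:=\{\tau:\EE_\infty\tau\ge1/\alpha\}$. The delays of Lorden \cite{lorden} and Pollak \cite{pollak} are
\begin{align*}
\WADD_p(\tau)&:=\sup_{\nu}\ \operatorname*{ess\,sup}\ \EE^p_\nu\big[(\tau-\nu+1)^+\,\big|\,\mathcal F_{\nu-1}\big],\\
\CADD_p(\tau)&:=\sup_{\nu:\ \PP_\infty(\tau\ge\nu)>0}\EE^p_\nu\big[\tau-\nu+1\,\big|\,\tau\ge\nu\big].
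\end{align*}
They satisfy $1\le\CADD_p\le\WADD_p$. For known $p$, Page's CuSum test \cite{page} minimizes $\WADD_p$ \cite{moustakides}. For fixed $p\ne p_0$, the infimum of either delay over $\cC_\alpha$ is asymptotic to $b/I(p)$ \cite{lorden,lai}. We prove upper bounds for $\WADD$ and lower bounds for $\CADD$, so the results apply to both.

The LOO product of \cite{loo} cannot be used with an arbitrary estimator. Let $p_0$ be uniform on $[0,1)$, and let the estimate that omits $X_i$ be uniform on $\{x:(x+\sum_{j\ne i}X_j)\bmod1<1/2\}$. On a window of length $n$, the product of the LOO likelihood ratios then equals $2^n$ with probability $1/2$ when there is no change. Hence \cite[Lemma~III.1]{loo} needs a hypothesis on the estimator, such as the one added in \cite[Lemma~III.1]{lv}. We leave observations out in two other ways, both of which are always valid.

\subsection{Two Ways of Leaving Observations Out}

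Let $f$ be an e-statistic of length $n$. For $N\ge n$ define, with indices taken modulo $N$,
\[
\sU_Nf(x_1,\dots,x_N):=\prod_{j=1}^Nf(x_j,\dots,x_{j+n-1})^{1/n}.
\]

\begin{lemma}\label{lem:U}
$\sU_Nf$ is an e-statistic, and $\E_p\log\sU_Nf=(N/n)\,\E_p\log f$.
\end{lemma}

\begin{proof}
Finner's inequality \cite{finner} states that $\E\prod_jh_j^{1/n}\le\prod_j(\E h_j)^{1/n}$ if the $h_j\ge0$ are functions of independent variables, each of which enters at most $n$ of the $h_j$. This gives the first claim. The second is immediate.
\end{proof}

For the second operation let $N>n$, and put
\[
\eps:=\frac{N-n}{2N}<\frac12,\qquad \eta:=\frac1{N+1}.
\]
From an input $x_1,\dots,x_N$, produce a random output $Y=(Y_1,\dots,Y_n)$ by repeating the following step until the output has $n$ entries.
\begin{itemize}
\item If unread inputs remain, the step is called \emph{regular}. With probability $\eta$, \emph{insert} a fresh draw from $p_0$ as the next output. Otherwise read the next input; \emph{drop} it with probability $\eps$, and \emph{keep} it as the next output with probability $1-\eps$.
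\item If all inputs have been read, \emph{pad} the output with a fresh draw from $p_0$.
\end{itemize}
Let $\sS_Nf(x_1,\dots,x_N)$ be the expectation of $f(Y)$ given the input. The moves do not depend on the values, so an input with density $p_0^N$ gives an output with density $p_0^n$. Therefore $\sS_Nf$ is an e-statistic.

The next lemma says that if $f$ is large on an event of probability $u$, then $\sS_Nf$ is almost as large on average over \emph{every} event of probability $\delta$.

\begin{lemma}\label{lem:key}
Let $u,\delta\in(0,1]$. Let $q\le p^n/u$ and $r\le p^N/\delta$ be probability densities, with $\int q\log f>-\infty$. Then
\[
\int r\log\sS_Nf\ \ge\ \int q\log f-C\,L(p,N)\left(\frac1u+\frac{N}{N-n}\log\frac1{u\delta}\right).
\]
\end{lemma}

\begin{proof}
Put $h:=\log(1/(u\delta))$, so that $\KL{r}{p^N}+\KL{q}{p^n}\le h$. Let $\mathbb A$ be the joint law of the input $X$, the moves and the output $Y$ when $X$ has density $r$. We construct a law $\mathbb B$, close to $\mathbb A$ in divergence, under which $X$ still has density $r$ but $Y$ has density $q$.

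\emph{Step 1: the coupling.} At a given step, let $\bar r$ be the conditional density under $r$ of the next input, given the inputs already read. Let $\bar q$ be the conditional density under $q$ of the next output, given the outputs already written. Put
\[
\tilde q:=(1-\eps)\bar q,\qquad a:=\int(\tilde q-\bar r)^+,\qquad\beta:=\frac1{1+a}.
\]
The outcome of a regular step is a move together with a value in $\mathcal X$. The first row below gives its conditional sub-densities under $\mathbb A$, and the second row defines them under $\mathbb B$:
\[
\begin{array}{c|ccc}
&\text{keep}&\text{drop}&\text{insert}\\\hline
\mathbb A&(1-\eta)(1-\eps)\bar r&(1-\eta)\eps\bar r&\eta p_0\\
\mathbb B&\beta\min(\bar r,\tilde q)&\beta(\bar r-\tilde q)^+&\beta(\tilde q-\bar r)^+
\end{array}
\]
Under $\mathbb B$, a padding step draws from $\bar q$. Under both laws, once the output is complete, the unread inputs are drawn from their conditional law under $r$. There are at most $N+n$ steps.

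In the second row, keep and drop add up to $\beta\bar r$, while keep and insert add up to $\beta(1-\eps)\bar q$. Thus each input, when it is read, has conditional density $\bar r$, and each output, when it is written, has conditional density $\bar q$. It follows that $X\sim r$ and $Y\sim q$ under $\mathbb B$.

In the rest of the proof, $\EE$ refers to $\mathbb B$, and $\sum'$ and $\sum''$ run over the regular and the padding steps. A regular step reads with probability $\beta$ and writes with probability $\beta(1-\eps)\ge\beta/2$. Hence $\EE\sum'\beta\le N$, and the chain rule gives
\begin{equation}\label{eq:chain}
\EE{\sum}'\beta\KL{\bar r}{p}\le\KL{r}{p^N},\qquad
\EE{\sum}'\beta\KL{\bar q}{p}+\EE{\sum}''\KL{\bar q}{p}\le2\KL{q}{p^n}.
\end{equation}
Let $H:=\int(\sqrt{\bar r}-\sqrt{\bar q})^2$. Since $H\le2\KL{\bar r}{p}+2\KL{\bar q}{p}$, we obtain
\begin{equation}\label{eq:H}
\EE{\sum}'\beta H\le4h.
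\end{equation}

\emph{Step 2: few outputs are artificial.} Let $J$ be the number of inserted or padded outputs. We use the inequality $(x-y)^+\le x^2/(4y)$, valid for $y>0$. Where $\bar r<\tilde q$, it gives
\[
\tilde q-\bar r=(\bar q-\bar r)-\eps\bar q\le\frac{(\bar q-\bar r)^2}{4\eps\bar q}\le\frac{(\sqrt{\bar q}-\sqrt{\bar r})^2}{\eps}.
\]
So $a\le H/\eps$, and the expected number of insertions is $\EE\sum'\beta a\le4h/\eps$.

An input that is read is dropped with conditional probability $\int(\bar r-\tilde q)^+=\eps+a$. Mark each drop with probability $\eps/(\eps+a)$. Every input that is read is then a marked drop with conditional probability $\eps$, so the number of marked drops is stochastically dominated by $B\sim\mathrm{Binomial}(N,\eps)$. The expected number of unmarked drops is $\EE\sum'\beta a$. The number of padding steps is at most the positive part of the number of drops minus $N-n=2\eps N$. Since $\EE(B-2\eps N)^+\le\mathrm{Var}(B)/(4\eps N)\le1/4$, we conclude that
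\begin{equation}\label{eq:J}
\EE J\le8h/\eps+1/4.
\end{equation}

\emph{Step 3: the cost of the coupling.} We bound $\KL{\mathbb B}{\mathbb A}$ by the chain rule over the steps. At a regular step put $\chi:=(1-\tilde q/\bar r)^+$ where $\bar r>0$. Then $\chi-\eps=\max\{(1-\eps)(1-\bar q/\bar r),-\eps\}$, so
\[
|\chi-\eps|\le(1-\eps)\min\{|1-\bar q/\bar r|,1\}\le3(1-\eps)\big|1-\sqrt{\bar q/\bar r}\big|.
\]
The binary divergence satisfies $\mathrm{kl}(\chi,\eps)\le(\chi-\eps)^2/(\eps(1-\eps))$. Thus the keep and drop outcomes contribute
\[
\beta\log\frac{\beta}{1-\eta}+\beta\int\bar r\,\mathrm{kl}(\chi,\eps)\le\frac\beta N+\frac{9\beta H}{\eps}.
\]
Let $v:=\beta(\tilde q-\bar r)^+\le\beta\bar q$. Because $y(\log y-1)^+\le y\log y-y+1$ for $y\ge0$, the insert outcome contributes
\[
\int v\log\frac v{\eta p_0}\le\int v\Big(\log\frac1\eta+Z+\log\frac{\bar q}p\Big)
\le\int v\Big(1+\log\frac1\eta+Z\Big)+\beta\KL{\bar q}{p}.
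\]
A padding step contributes $\KL{\bar q}{p}+\int\bar qZ$, and the unread inputs contribute nothing.

The terms involving $Z$ add up to the expected sum of $Z(Y_j)$ over the $J$ artificial outputs. Since $Y\sim q\le p^n/u$, for every $z\ge0$ this is at most
\[
z\,\EE J+\EE\sum_{j=1}^n(Z(Y_j)-z)^+\le z\,\EE J+\frac Nu\,\E_p(Z-z)^+.
\]
Summing the contributions, optimizing over $z$, and using \eqref{eq:chain}--\eqref{eq:J}, we get
\begin{equation}\label{eq:cost}
\KL{\mathbb B}{\mathbb A}\le C\,L(p,N)\,(1/u+h/\eps).
\end{equation}

\emph{Step 4: conclusion.} Under $\mathbb A$, the conditional mean of $f(Y)$ given $X$ is $\sS_Nf(X)$. So $f(Y)/\sS_Nf(X)$ has mean at most one under $\mathbb A$, with $0/0:=0$. Under $\mathbb B\ll\mathbb A$, the variable $\log f(Y)$ is integrable, and hence both $f(Y)$ and $\sS_Nf(X)$ are positive. Jensen's inequality gives
\[
\int q\log f-\int r\log\sS_Nf=\EE\log\frac{f(Y)}{\sS_Nf(X)}\le\KL{\mathbb B}{\mathbb A},
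\]
and \eqref{eq:cost} completes the proof.
\end{proof}

\subsection{The Leave-some-out Test and Its Converse}

Let $f_n$, $n\ge1$, be e-statistics of length $n$. Given an estimator, we take those in \eqref{eq:fn}. For $1\le k\le n$ put $F_{n,k}:=\sS_{n+2k}\sU_{n+k}f_n$. The \emph{leave-some-out test} is
\begin{equation}\label{eq:test}
\widehat\tau:=\inf\Big\{t:\ \max_{1\le k\le n,\ n+2k\le t}\ \log\frac{F_{n,k}(X_{t-n-2k+1},\dots,X_t)}{4n^3}\ge b\Big\}.
\end{equation}
Lemma~\ref{lem:fa} controls its false alarms, and Lemma~\ref{lem:delay} bounds its delay. Lemma~\ref{lem:converse} goes in the opposite direction, from a test to an estimator. Theorem~\ref{thm:main} collects the three results.

\begin{lemma}\label{lem:fa}
For all real $t\ge0$, $\PP_\infty(\widehat\tau\le t)\le\alpha t/2$. Consequently $\widehat\tau\in\cC_\alpha$.
\end{lemma}

\begin{proof}
Each $F_{n,k}$ is an e-statistic. By Markov's inequality, the probability of stopping at any given time is at most $\sum_nn\alpha/(4n^3)\le\alpha/2$. This proves the first claim, and $\EE_\infty\widehat\tau\ge\int_0^{2/\alpha}(1-\alpha t/2)\,\mathrm dt=1/\alpha$.
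\end{proof}

\begin{lemma}\label{lem:delay}
If $\E_p\log f_n\ge b$ and $\Delta(p,n)\le c$, then $\WADD_p(\widehat\tau)\le n\,(1+C\Delta(p,n))$.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(p,n)$ and $L=L(p,n)=b\Delta^2$. Let $\delta_k$ be the probability under $p^{n+2k}$ of the event $\{F_{n,k}<4n^3e^b\}$. If $\delta_k>0$, apply Lemma~\ref{lem:key} to $\sU_{n+k}f_n$, with $q=p^{n+k}$, $u=1$, and $r$ equal to $p^{n+2k}$ conditioned on this event. By Lemmas~\ref{lem:U} and \ref{lem:L}(i),
\[
b+\log(4n^3)\ge\Big(1+\frac kn\Big)b-CL\Big(1+\frac nk\log\frac1{\delta_k}\Big).
\]
Since $\log(4n^3)\le3L$, this gives $k/n\le C_0\Delta^2\big(1+(n/k)\log(1/\delta_k)\big)$ for an absolute constant $C_0$. If $C_0\Delta\le1/2$, it follows that
\begin{equation}\label{eq:tail}
\delta_k\le\exp\Big(-\frac{k^2}{2C_0n^2\Delta^2}\Big),\qquad n\Delta\le k\le n.
\end{equation}

Fix $\nu$, condition on $\mathcal F_{\nu-1}$, and let $\sigma:=(\widehat\tau-\nu+1)^+$. The window of length $n+2k$ that starts at $\nu$ shows that $\sigma>n+2k$ has probability at most $\delta_k$. Consecutive disjoint windows of length $3n$ show that $\sigma>3nj$ has probability at most $\delta_n^j$. The conditional mean of $\sigma$ is therefore at most
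\[
n+2+2\sum_{k=1}^{n-1}\delta_k+3n\sum_{j\ge1}\delta_n^j.
\]
Lemma~\ref{lem:L}(ii) gives $n\Delta\ge1$, so by \eqref{eq:tail} this is at most $n+Cn\Delta$.
\end{proof}

\begin{lemma}\label{lem:converse}
For every $\tau\in\cC_\alpha$ there is an estimator with the following property. For every $p$ and every real $d\ge\CADD_p(\tau)$ with $\Delta(p,d)\le c$, there is an integer $N'\le d\,(1+C\Delta(p,d))$ such that $G_t(p)\ge b$ for all $t\ge N'$.
\end{lemma}

\begin{proof}
\emph{Step 1: the estimator.} As in \cite{lai}, for each integer $m\ge1$ there is a time $\nu_m$ with $\PP_\infty(\tau\ge\nu_m)>0$ and
\begin{equation}\label{eq:num}
\PP_\infty(\tau<\nu_m+m\,|\,\tau\ge\nu_m)\le2m\alpha.
\end{equation}
Otherwise $2m\alpha<1$ and $\PP_\infty(\tau>jm)\le(1-2m\alpha)^j$ for all $j$, which gives $\EE_\infty\tau\le1/(2\alpha)$.

For $n\le m$, let $\phi_{m,n}(x_1,\dots,x_n)$ be the conditional probability that $\tau<\nu_m+n$, given that $\tau\ge\nu_m$ and that the $n$ observations starting at $\nu_m$ are $x_1,\dots,x_n$. Here the earlier observations have density $p_0$. By \eqref{eq:num}, $f_{m,n}:=\phi_{m,n}/(2m\alpha)$ is an e-statistic. Define
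\begin{equation}\label{eq:g}
g:=w_0+\sum_{m\ge1}\frac1{2m^5}\sum_{1\le n<N\le N'\le m}\sU_{N'}\sS_Nf_{m,n}(X_1,\dots,X_{N'}).
\end{equation}
The weights in the double sum add up to less than one, so we can choose the constant $w_0>0$ to make $\E_0g=1$. Let $g_t:=\E_0[g\,|\,X_1,\dots,X_t]$, and set
\[
\widehat p_t(x\,|\,x_1,\dots,x_t):=p_0(x)\,\frac{g_{t+1}(x_1,\dots,x_t,x)}{g_t(x_1,\dots,x_t)}.
\]
This estimator does not depend on $p$, and its product \eqref{eq:fn} of length $t$ is $g_t$. For each term of \eqref{eq:g} and each $t\ge N'$, Lemma~\ref{lem:U} gives
\begin{equation}\label{eq:Glower}
G_t(p)=\E_p\log g_t\ge\frac{N'}N\,\E_p\log\sS_Nf_{m,n}-\log(2m^5).
\end{equation}

\emph{Step 2: the gain from one quantile of the delay.} Fix $p$ and $d$. Write $\Delta=\Delta(p,d)$ and $L=L(p,d)=b\Delta^2$, and take $m=\lceil8d\rceil$. Let $n(u)$ be the lower $u$-quantile of $\tau-\nu_m+1$ under $\PP^p_{\nu_m}(\cdot\,|\,\tau\ge\nu_m)$. It is nondecreasing and $\int_0^1n(u)\,\mathrm du\le d$, so $n(u)\le2d$ for $u\le1/2$.

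Fix $u\in[\Delta,1/2]$. Put $n=n(u)$ and $N=n+\lceil\Delta d\rceil$. Then $N\le4d$ and $N/(N-n)\le3/\Delta$. Since $\E_p\phi_{m,n}\ge u$, the density $q:=\phi_{m,n}p^n/\E_p\phi_{m,n}$ satisfies $q\le p^n/u$, and
\[
\int q\log\phi_{m,n}=\KL{q}{p^n}+\log\E_p\phi_{m,n}\ge\log u.
\]
Apply Lemma~\ref{lem:key} with $r=p^N$ and $\delta=1$. Using $2\le1/u\le1/\Delta$, we find
\[
\E_p\log\sS_Nf_{m,n}\ge b-\log\frac{2m}u-\frac{CL}\Delta\log\frac1u .
\]
Put $y:=\Delta\log(1/u)$. Since $L/\Delta=b\Delta$ and $\log m\le CL$, there is an absolute constant $C_1$ such that
\[
\E_p\log\sS_Nf_{m,n}\ge b(1-C_1y),\qquad\log(2m^5)\le C_1yb.
\]
As $y\le\Delta\log(1/\Delta)$, we have $C_1y\le1/4$ if $c$ is small enough. Take $N':=\lceil(1+4C_1y)N\rceil\le2N\le m$. Because $(1+4C_1y)(1-C_1y)\ge1+C_1y$, inequality \eqref{eq:Glower} gives $G_t(p)\ge b$ for all $t\ge N'$. Moreover,
\[
N'\le n(u)+Cd\Delta\log(1/u)+2.
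\]

\emph{Step 3: choice of the quantile.} By monotonicity, the average of $n(u)$ over $[\Delta,1/2]$ is at most its average over $[\Delta,1]$, and so at most $d/(1-\Delta)$. The average of $\log(1/u)$ over $[\Delta,1/2]$ is at most $4$. Hence $N'\le d(1+C\Delta)+2$ for some $u$. Finally, Lemma~\ref{lem:L}(ii) gives $2\le2\Delta^2N'$, so the additive constant can be absorbed.
\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every sample space, every $p_0$ and every $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] For every estimator, the test \eqref{eq:test} belongs to $\cC_\alpha$, and
\[
\WADD_p(\widehat\tau)\le T(p)\big(1+C\Delta(p,T(p))\big)
\]
for all $p$ with $T(p)<\infty$ and $\Delta(p,T(p))\le c$.
\item[(b)] For every $\tau\in\cC_\alpha$ there is an estimator such that
\[
T(p)\le\CADD_p(\tau)\big(1+C\Delta(p,\CADD_p(\tau))\big)
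\]
for all $p$ with $\CADD_p(\tau)<\infty$ and $\Delta(p,\CADD_p(\tau))\le c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:fa} and from Lemma~\ref{lem:delay} with $n=T(p)$. Part (b) is Lemma~\ref{lem:converse} with $d=\CADD_p(\tau)$.
\end{proof}

\begin{remark}
If $\int p^2/p_0\le M$ and $n\le m$, then $\Delta(p,n)\to0$ uniformly as soon as $\log(Mm)=o(b)$. The requirement $\log m=o(b)$ is the one imposed on the window size in \cite{lai,loo}. Some condition of this kind cannot be avoided. Suppose that $p$ is within total variation distance $\zeta$ of $p_0$ but $I(p)\ge b$. The estimator $\widehat p_t\equiv p$ then has $T(p)=1$, while \eqref{eq:num} shows that every test in $\cC_\alpha$ has delay at least of order $\min(1/\zeta,1/\alpha)$.
\end{remark}

\begin{remark}
For a fixed $p\ne p_0$, suppose only that the losses $\ell_t(p)$ are finite and tend to zero. Then $T(p)\sim b/I(p)$, and $\widehat\tau$ is first-order optimal by Lemma~\ref{lem:L}(iv). This is the conclusion sought in \cite{loo,lv}, for a different test, with no condition on rates, variances or pre-change moments.
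\end{remark}

\section{The Minimax Delay for an Arbitrary Class}
\label{sec:minimax}

\subsection{Known Pre-change Density}

For a nonempty class $\cP$ of post-change densities, let
\[
V(\cP):=\inf_{\tau\in\cC_\alpha}\sup_{p\in\cP}\WADD_p(\tau).
\]
For a prior $\pi$ on $\cP$, write $p_\pi^n:=\int p^n\,\pi(\mathrm dp)$. Define
\[
K_n:=\inf_\pi\KL{p^n_\pi}{p_0^n},\qquad n^*:=\inf\{n:K_n\ge b\}.
\]
The number $K_n$ is the optimal worst-case growth of an e-statistic, studied in \cite{ghk}.

\begin{theorem}\label{thm:minimax}
If $n^*<\infty$ and $\Delta^*:=\sup_{p\in\cP}\Delta(p,n^*)\le c$, then
\[
\left|\frac{V(\cP)}{n^*}-1\right|\le C\Delta^*.
\]
The same holds with $\CADD$ in place of $\WADD$.
\end{theorem}

\begin{proof}
We use Tops\o e's projection theorem \cite{topsoe}. If $\mathcal M$ is a convex set of probability measures and $K:=\inf_{P\in\mathcal M}\KL{P}{Q}<\infty$, then there is a probability measure $Q^*\ll Q$ with $\KL{P}{Q}\ge\KL{P}{Q^*}+K$ for all $P\in\mathcal M$. Apply this at $n=n^*$ to the mixtures $p_\pi^n$, with $Q=p_0^n$. The successive conditional densities of $Q^*$, followed by $p_0$, form an estimator with
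\[
G_n(p)=nI(p)-\KL{p^n}{Q^*}\ge K_n\ge b\qquad\text{for all }p\in\cP.
\]
Lemmas~\ref{lem:fa} and \ref{lem:delay} give the upper bound.

For the lower bound, let $\tau\in\cC_\alpha$ and $d:=\sup_{p\in\cP}\CADD_p(\tau)$. We may assume $d\le n^*$. With $t=\lceil d(1+C\Delta^*)\rceil$, Lemma~\ref{lem:converse} gives an e-statistic $g_t$ of length $t$ with $\E_p\log g_t\ge b$ on $\cP$. By Jensen's inequality, $b\le\int p^t_\pi\log g_t\le\KL{p_\pi^t}{p_0^t}$ for every prior for which this divergence is finite. Hence $n^*\le d(1+C\Delta^*)+1$. Since $n^*\ge(\Delta^*)^{-2}$ by Lemma~\ref{lem:L}(ii), the bound follows.
\end{proof}

For $\cP=\{p\}$ we have $K_n=nI(p)$, which gives Lorden's formula. If $I(p)=I$ on $\cP$, then $K_n$ is $nI$ minus the largest mutual information between $p$ and $n$ observations. In Theorem~\ref{thm:minimax} this mutual information may be as large as $b$, or much larger.

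Next we show that, for uniform optimality, a convergence assumption of the type made in \cite{loo} cannot be avoided by any method.

\begin{corollary}\label{cor:iff}
Let $\cP$ be a fixed class that satisfies \eqref{eq:ui} and $\inf_{\cP}I(p)>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] There are tests $\tau_\alpha\in\cC_\alpha$ with $\limsup_{\alpha\to0}\sup_{p\in\cP}I(p)\WADD_p(\tau_\alpha)/b\le1$.
\item[(ii)] There is an estimator with $\sup_{p\in\cP}\ell_t(p)\to0$ as $t\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:ui}, $\bar I:=\sup_{\cP}I(p)<\infty$, and $\Delta(p,n)\to0$ when $n=O(b)$. All limits in this proof are uniform over $\cP$.

Assume (ii), and replace $\widehat p_t$ by $p_0$ for the finitely many $t$ with $\sup_p\ell_t(p)=\infty$. Then $G_n(p)=nI(p)-o(n)$. So $T(p)\le(1+o(1))b/I(p)$, and Theorem~\ref{thm:main}(a) gives (i).

Assume (i). For each large $b$, Theorem~\ref{thm:main}(b) gives an estimator with $b/\bar I\le T(p)\le(1+o(1))b/I(p)$. By \eqref{eq:gain},
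\[
\sum_{t<T(p)}\ell_t(p)\le T(p)I(p)-b=o(b).
\]
Given $n$, take $b=n\bar I$ and average the first $n$ estimates, as in \cite{yangbarron}. By convexity, this average has loss $o(b)/n=o(1)$.
\end{proof}

\subsection{Uncertain Pre-change Density}

Now suppose that the pre-change density is only known to lie in a class $\cP_0$. Assume that, for some $M\ge1$,
\begin{equation}\label{eq:minor}
p_0\in\cP_0\quad\text{and}\quad p'\ge p_0/M\ \text{ for all }p'\in\cP_0.
\end{equation}
Contamination neighborhoods of $p_0$ are an example, but no convexity is needed. Here we constrain false alarms at every horizon:
\begin{equation}\label{eq:horizon}
\PP^{p'}_\infty(\tau\le t)\le\alpha t\qquad\text{for all }t\ge1\text{ and }p'\in\cP_0.
\end{equation}
Let $V(\cP_0,\cP)$ be the infimum, over tests satisfying \eqref{eq:horizon}, of the largest $\WADD$ over pre-change densities in $\cP_0$ and post-change densities in $\cP$. Call $f\ge0$ \emph{valid} if $\E_{p'}f\le1$ for all $p'\in\cP_0$.

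\begin{theorem}\label{thm:composite}
Assume \eqref{eq:minor}. Let $n^*$ be the least length of a valid $f$ with $\E_p\log f\ge b$ for all $p\in\cP$. If $n^*<\infty$ and
\[
\Delta^*:=\sup_{p\in\cP}\sqrt{(L(p,n^*)+\log M)/b}\le c,
\]
then $|V(\cP_0,\cP)/n^*-1|\le C\Delta^*$.
\end{theorem}

\begin{proof}
A valid statistic is an e-statistic, and $\sU_N$ preserves validity by Lemma~\ref{lem:U} applied to each $p'$. Redefine $\sS_Nf$ as the expectation of $M^{-J}f(Y)$ given the input, where $J$ counts the artificial outputs. Let the input have density $(p')^N$, and fix the moves. The outputs are independent, the kept ones have density $p'$, and the artificial ones have weighted density $p_0/M\le p'$. So the new $\sS_N$ also preserves validity.

In Step 4 of the proof of Lemma~\ref{lem:key}, replace $f(Y)$ by $M^{-J}f(Y)$. This costs $(\log M)\EE J$. By \eqref{eq:J}, the lemma holds with $L+\log M$ in place of $L$. So do parts (i) and (ii) of Lemma~\ref{lem:L}.

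For the upper bound, use \eqref{eq:test} with $f_{n^*}=f$ and $f_n\equiv1$ for $n\ne n^*$. The proof of Lemma~\ref{lem:fa} gives \eqref{eq:horizon}. The proof of Lemma~\ref{lem:delay} uses only post-change observations and is unchanged.

For the lower bound, \eqref{eq:horizon} lets us take $\nu_m=1$ in the proof of Lemma~\ref{lem:converse}, and then every $f_{m,n}$ is valid. Let $g_t$ now be the sum of those terms of \eqref{eq:g} with $N'\le t$, omitting $w_0$. It is valid and satisfies the inequality in \eqref{eq:Glower}. If the worst delay is $d\le n^*$, Steps 2 and 3 of that proof give $\E_p\log g_t\ge b$ on $\cP$ for $t=\lceil d(1+C\Delta^*)\rceil$. Thus $n^*\le t$, and we finish as in Theorem~\ref{thm:minimax}.
\end{proof}

\section{Small Changes in a Sobolev Class}
\label{sec:sobolev}

We evaluate Theorem~\ref{thm:minimax} in a case where the loss need not be negligible. Let $p_0\equiv1$ on $[0,1]$, let $\varphi_j(x):=\sqrt2\cos(\pi jx)$, and write $p_\theta:=1+\sum_{j\ge1}\theta_j\varphi_j$. Fix $s>1/2$ and $R>0$, and define
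\[
\Theta:=\Big\{\theta:\sum_jj^{2s}\theta_j^2\le R^2\Big\},\qquad
\cP(I_*):=\{p_\theta\ge0:\ \theta\in\Theta,\ I(p_\theta)\ge I_*\}.
\]
For the related fixed-sample problem in Gaussian noise, sharp constants at fixed error probabilities are given in \cite{ermakov,ingster}, and rates for small error probabilities in \cite{kim}. Our use of an ellipsoidal extremal problem and a Gaussian prior follows \cite{pinsker,ermakov}.

Let $\psi(y):=y-\log(1+y)$. For $\omega\in(0,1)$ put $w(x):=\omega(1-x^{2s})^+$ and $v:=w/(1-w)$, so that $\psi'(v)=w$. Define
\[
A_0:=\int_0^1v\,\mathrm dx,\qquad A_1:=\int_0^1x^{2s}v\,\mathrm dx,\qquad A_2:=\int_0^1\psi(v)\,\mathrm dx.
\]
The integral $A_2$ increases strictly with $\omega$. The ratio $A_0/A_1$ also increases, because raising $\omega$ multiplies $v$ by a decreasing function of $x$. As $\omega\to0$,
\begin{equation}\label{eq:smallomega}
A_0\sim\frac{2s\,\omega}{2s+1},\qquad\frac{A_0}{A_1}\to4s+1,\qquad A_2\sim\frac{4s^2\omega^2}{(2s+1)(4s+1)}.
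\end{equation}
As $\omega\to1$, we have $A_0\to\infty$, $A_0-A_2\to2s$ and $A_1\le1$. Hence exactly one $\omega$ solves
\begin{equation}\label{eq:omega}
\frac{A_0A_2^{2s}}{A_1}=\frac{2I_*(2b)^{2s}}{R^2}.
\end{equation}

\begin{theorem}\label{thm:sobolev}
Let $\alpha\to0$ and $I_*\to0$, with $\log(1/I_*)=o(b)$. With $\omega$ given by \eqref{eq:omega},
\[
V(\cP(I_*))\sim\bar n:=\frac b{I_*}\cdot\frac{A_0}{A_2}.
\]
In particular, $V(\cP(I_*))\sim b/I_*$ if and only if $I_*b^{2s}\to\infty$. If $I_*b^{2s}\to0$, then
\[
V(\cP(I_*))\sim\sqrt{\frac{4s+1}{4s+2}}\left(\frac{(4s+1)R^2}2\right)^{1/(4s)}\frac{\sqrt b}{I_*^{1+1/(4s)}}.
\]
\end{theorem}

\begin{proof}
The last two claims follow from the first and the limits above. Implicit constants in this proof may depend on $s$, $R$ and the sequence considered. Put $W:=2b/A_2$. Then
\begin{equation}\label{eq:W}
2b=WA_2,\qquad2\bar nI_*=WA_0,\qquad\bar nR^2=W^{2s+1}A_1.
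\end{equation}
By passing to subsequences, it suffices to treat two cases.
\begin{itemize}
\item Case 1: $\omega$ is bounded away from $1$. Then $A_0\asymp A_1\asymp\omega$, $A_2\asymp\omega^2$, $b\asymp W\omega^2$ and $W\asymp I_*^{-1/(2s)}\to\infty$.
\item Case 2: $\omega\to1$. Then $I_*b^{2s}\to\infty$ and $\bar n\sim b/I_*$.
\end{itemize}
In both cases $\log\bar n=o(b)$, and the densities in $\cP(I_*)$ are uniformly bounded. By Lemma~\ref{lem:L}(iii) and Theorem~\ref{thm:minimax}, it remains to show that $n^*\sim\bar n$.

We use two facts. First, if $\|p_\theta-1\|_\infty\le\xi<1$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\frac{\|\theta\|^2}{2(1+\xi)}\le I(p_\theta)\le\frac{\|\theta\|^2}{2(1-\xi)}.
\end{equation}
For a prior $\pi$ on such densities, let $\widehat\theta(t)$ be the posterior mean after $t$ observations. If $\xi\to0$, the chain rule gives
\begin{equation}\label{eq:area}
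\KL{p^n_\pi}{p_0^n}=\sum_{t<n}\EE\,I(p_{\widehat\theta(t)})=\frac{1+o(1)}2\sum_{t<n}\EE\|\widehat\theta(t)\|^2.
\end{equation}
Second, for a mixture of $k$ laws with weights $\lambda_i$,
\begin{equation}\label{eq:mix}
\sum_i\lambda_i\KL{P_i}{Q}\le D\Big(\sum_i\lambda_iP_i\,\Big\|\,Q\Big)+\log k.
\end{equation}

\emph{Upper bound on $n^*$.} For $\theta\in\Theta$ and any $k$, we have $\sum_j|\theta_j|\le\sqrt k\|\theta\|+R(\sum_{j>k}j^{-2s})^{1/2}$. So there is $\xi\to0$ such that $\|p_\theta-1\|_\infty\le\xi$ whenever $\theta\in\Theta$ and $\|\theta\|^2\le8I_*$. Put $\rho^2:=2I_*(1-\xi)$. By \eqref{eq:taylor}, $\|\theta\|\ge\rho$ on $\cP(I_*)$.

Split the class into the $O(\log(1/I_*))$ shells $2^i\rho\le\|\theta\|<2^{i+1}\rho$. Replacing each observation by a uniform draw with probability $1-2^{-i}$ turns $p_\theta$ into $p_{2^{-i}\theta}$, leaves $p_0$ fixed, and cannot increase divergence. By this and \eqref{eq:mix}, at a cost of $o(b)$ it suffices to bound $\KL{p_\pi^n}{p_0^n}$ from below for priors on $\{\theta\in\Theta:\rho\le\|\theta\|<2\rho\}$.

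For such a prior let $m_j:=\EE\theta_j^2$, so that $\sum_jm_j\ge\rho^2$ and $\sum_jj^{2s}m_j\le R^2$. The average $S:=t^{-1}\sum_{i\le t}\varphi_j(X_i)$ satisfies $\EE[S\widehat\theta_j(t)]=\EE[S\theta_j]=m_j$ and $\EE S^2\le m_j+(1+\xi)/t$. By the Cauchy-Schwarz inequality,
\[
\EE\widehat\theta_j(t)^2\ge\frac1{1+\xi}\cdot\frac{tm_j^2}{1+tm_j}.
\]
The last fraction increases with $t$ and is the derivative of $\psi(tm_j)$. Thus \eqref{eq:area} yields
\begin{equation}\label{eq:Klower}
\KL{p_\pi^{n+1}}{p_0^{n+1}}\ge\frac{1-o(1)}2\sum_j\psi(nm_j).
\end{equation}

In Case 1, put $w_j:=w(j/W)$ and $v_j:=v(j/W)$. Convexity gives $\psi(y)\ge\psi(v_j)+w_j(y-v_j)$. Riemann sums give $\sum_j\psi(v_j)=2b+o(b)$ and $\sum_jw_jv_j=\omega W(A_0-A_1)+o(b)$. By \eqref{eq:W},
\[
\bar n\sum_jw_jm_j\ge\omega\bar n(\rho^2-R^2W^{-2s})=\omega W(A_0-A_1)-o(b).
\]
Hence $\sum_j\psi(\bar nm_j)\ge2b-o(b)$, uniformly over the prior. Since $\psi(\lambda y)\ge\lambda\psi(y)$ for $\lambda\ge1$, \eqref{eq:Klower} gives $n^*\le(1+o(1))\bar n$.

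In Case 2, fix $\zeta\in(0,1/2)$ and let $k:=(R^2/(\zeta I_*))^{1/(2s)}=o(b)$. Then $\sum_{j\le k}m_j\ge\rho^2-\zeta I_*$. Using $\psi(y)\ge(1-\zeta)y-\log(1/\zeta)$ for the terms $j\le k$ of \eqref{eq:Klower}, we get $K_{n+1}\ge(1-2\zeta)nI_*-o(b)$. Again $n^*\le(1+o(1))\bar n$.

\emph{Lower bound on $n^*$.} The class contains a density $1+\theta_1\varphi_1$ with divergence exactly $I_*$. So $K_n\le nI_*$, which settles Case 2.

In Case 1, fix $\lambda\in(1,2)$. Let $\vartheta_j$ be independent centered Gaussian variables with variances $\sigma_j^2:=\lambda^2v(\lambda j/W)/\bar n$. At most $W$ of them are nonzero, and by \eqref{eq:W},
\[
\sum_j\sigma_j^2\sim2\lambda I_*,\qquad\sum_jj^{2s}\sigma_j^2\sim\lambda^{1-2s}R^2,\qquad\max_j\sigma_j^2=O(I_*/W).
\]
Let $\theta$ be the Euclidean projection of $\vartheta$ onto the ball $\|\theta\|^2\le8I_*$, and let $\pi$ be the law of $p_\theta$. Then $\|p_\theta-1\|_\infty\le\xi':=4\sqrt{WI_*}\to0$. Chebyshev's inequality and \eqref{eq:taylor} show that $\pi(\cP(I_*))\to1$. Gaussian concentration of $\|\vartheta\|$ gives $\EE\|\vartheta-\theta\|^2\le e^{-\Omega(W)}$.

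The projection is $1$-Lipschitz, so the Fisher information of one observation about $\vartheta_j$ is at most $1/(1-\xi')$. The van Trees inequality \cite{gilllevit} bounds the Bayes squared error from below by the reciprocal of the sum of the information of the prior and the mean information of the data. Applying it with the other coordinates fixed, for each $j$ with $\sigma_j>0$, we obtain
\[
\EE\big(\EE[\vartheta_j\,|\,X_1,\dots,X_t]\big)^2\le\sigma_j^2-\frac1{\sigma_j^{-2}+t/(1-\xi')}\le\frac1{1-\xi'}\cdot\frac{t\sigma_j^4}{1+t\sigma_j^2}.
\]
Since $\bar n=O(W^{2s+1})$, it follows from \eqref{eq:area} that, for all $n\le\bar n/\lambda^2$,
\[
\KL{p_\pi^n}{p_0^n}\le\frac{1+o(1)}2\sum_j\psi\big(v(\lambda j/W)\big)+\bar ne^{-\Omega(W)}=(1+o(1))\frac b\lambda .
\]
By \eqref{eq:mix} with $k=2$, the same bound holds after conditioning $\pi$ on $\cP(I_*)$. So eventually $K_n<b$ for all $n\le\bar n/\lambda^2$. Letting $\lambda\downarrow1$ completes the proof.
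\end{proof}

\section{Conclusion}
\label{sec:concl}

When the logarithm of the delay and the evidence in a single observation are small relative to $|\log\alpha|$, the delays that tests can guarantee coincide, to first order, with the times by which density estimators can accumulate a gain of $|\log\alpha|$. The approach of \cite{loo}, to detect by estimating the post-change density, therefore loses nothing to first order even when accurate estimation is impossible, provided that the estimator is well chosen and observations are left out as in \eqref{eq:test}. The minimax delay of any class then reduces to a relative entropy calculation. The test averages over exponentially many subsamples, and we leave open whether the equivalence can be realized efficiently.

\end{document}
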